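# Residual Clipping for Differentially Private Join Workloads

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mechanisms for answering many queries under differential privacy usually take a vector of true answers and a bound on its sensitivity. Joins break this interface, because one entity can move the answers without limit. We give a reduction that restores it under approximate differential privacy. It applies to any vector of sums over joins in which each result involves at most a constant number $n$ of private entities. It allows self-joins, several private entity relations and weights of either sign, and it works in any norm.

Let $T_j$ be the largest norm of the total weight shared by $j$ entities of the instance, so that $T_1$ is the local sensitivity to deletions. For $\gamma\in(0,1]$, our sensitivity measure is $\Lambda=\max\{T_1,\,O(\max_{j\ge2}K^{j-1}T_j/\gamma^j)\}$, where $K=\tilde O(1/\varepsilon)$. Given a public range containing $\Lambda$, the reduction with high probability supplies a vector of sensitivity at most $(1+\gamma)^2\Lambda$ and bias $O(K\Lambda)$. Neither bound involves the dimension. The running time is nearly linear in the size of the materialized join, and for $\ell_p$ norms the computation is a fixed number of SQL queries.

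For $d$ queries the $\ell_2$ error is $\tilde O(\sqrt d\max_jT_j/\varepsilon^j)$, and each term is necessary for small $\varepsilon$ and $\delta$. Under the Strongish Planted Clique Hypothesis, we also show that the exponent $n$ in the resulting optimality guarantee is the best possible in polynomial time.

**KEYWORDS:** Differential privacy, join, query workload, local sensitivity

## 1 INTRODUCTION

An analyst at an exchange wants to know, for each day, how far cross-border trades departed from list prices in total:

```sql
SELECT Trade.Day, SUM(Trade.Qty * (Trade.Price - Product.ListPrice))
FROM Trade, Product, Broker, Account AS Buyer, Account AS Seller
WHERE Trade.PK = Product.PK AND Trade.BK = Broker.BK
  AND Trade.Buyer = Buyer.AK AND Trade.Seller = Seller.AK
  AND Buyer.Nation <> Seller.Nation
GROUP BY Trade.Day
```

Accounts and brokers are private, so *differential privacy (DP)* must hide each of them together with all of its trades.

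Dong and Yi [7] judge a private join mechanism by three criteria:

1. **Utility:** the noise should reflect the actual database.
2. **Efficiency:** the noise level should be cheap to find.
3. **Integration:** an ordinary SQL engine should be able to do the work.

Their *residual sensitivity* meets all three for a counting query without self-joins, with a tuple as the unit of privacy. They leave three directions open: self-joins, many queries, and several private entity relations. The query above involves all three. Its summands also have both signs, so the net effect of an account may be far smaller than its trading volume.

Without joins, many mechanisms are available, including Gaussian noise, the matrix mechanism [16] and private selection [10]. Each needs only a bound on how far the answer vector can move in some norm. Ideally an engine would run the same mechanisms on joins, and would take as the bound the largest change caused by deleting an entity that is really present. Doing so is not private [19]. This paper determines how closely it can be imitated.

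### 1.1 Previous Work

*Smooth bounds.* Residual sensitivity extends to self-joins [8]. It must account for insertions, so it is infinite when a new entity may bring arbitrarily many tuples. In addition, calibrating $d$ answers to a smooth bound requires a smoothing parameter that shrinks with $d$ [19].

*Truncation by mathematical programs.* R2T [5], building on [14], answers one sum of nonnegative weights under entity-level DP by solving linear programs. Dong, Sun and Yi [6] obtain $\ell_2$ error $\tilde O(\sqrt d\,T_1)$ for $d$ such sums at constant $\varepsilon$ by solving quadratically constrained programs. DP-S4S [20] reduces the cost of these programs by sampling. Signed sums can be split into positive and negative parts, but this forfeits cancellation.

*Graph projections.* Aden-Ali et al. [1] enforce a degree bound in nearly linear time when every record involves two entities, and leave hypergraphs open. Bobocea and Smith [2] allow signed edge weights. In both works the noise is governed by the degree.

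*Black-box mechanisms.* General queries can be handled by examining all ways of deleting logarithmically many entities [11, 15, 17], which takes quasi-polynomial time. Relative to a known sensitivity bound, the noise of [15] is larger by a factor $\Theta(\varepsilon^{-1}\log(1/\delta))$. Linder et al. [17] reduce this factor to a constant for real-valued queries.

### 1.2 Our Proposal: Residual Clipping

Residual sensitivity measures the residual queries of an instance. *Residual clipping* corrects them, starting with the results shared by $n$ entities and ending with those of single entities. We treat $n$ as a constant. For a slack $\gamma\in(0,1]$, the relevant quantity is

$$\Lambda=\max\Big\{T_1,\ \max_{2\le j\le n}\Theta\big(K^{j-1}/\gamma^{j}\big)\,T_j\Big\},\qquad K=O\Big(\frac1\varepsilon\log\frac h\delta\Big),$$

where $h$ is the number of scales in a public geometric grid. Privacy holds on all instances. The accuracy statements below hold with high probability when $\Lambda$ lies within the range of the grid.

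1. **Utility.** Any mechanism for vectors of bounded sensitivity, in any norm, can be run on the join with sensitivity parameter at most $(1+\gamma)^2\Lambda$. The cost is an extra $(\varepsilon,\delta)$ in privacy and a bias of $O(K\Lambda)$ (Theorem 4.6). When the higher-order terms are small, the noise is thus within $(1+\gamma)^2$ of the ideal described above. The higher-order terms cannot be dropped (Proposition 5.1 and Theorem 5.2). Under a planted clique assumption, their exponent is also optimal among efficient mechanisms (Theorem 5.3).
2. **Efficiency.** After the join is materialized into $M$ weights, the reduction uses $O(hKM/\gamma)$ scalar operations and $O(hM)$ vector operations.
3. **Integration.** For $\ell_p$ norms, the clipping is a sequence of SQL queries whose length depends only on $n$. No solver is needed.

We know of no published efficient reduction that works in every norm and preserves cancellation, even with a larger leading constant. There are two limits to the comparison with earlier work. The reduction needs $\delta>0$. Also, for nonnegative weights with $T_n$ close to $T_1$, the mechanisms of [5, 6] can be more accurate by powers of $K$.

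Section 2 credits related techniques and Section 3 fixes the model. Section 4 develops the reduction, Section 5 gives lower bounds and comparisons, and Section 6 describes the implementation.

## 2 RELATED WORK

The idea of controlling each residual through residuals of higher order comes from [7]. Our outer structure is propose-test-release [9], which Jain, Smith and Wagaman [13] use to enforce degree bounds in graphs.

Sealfon and Ullman [21] exploit cancellation in edge counts by gradually down-weighting vertices of atypical degree. Chaudhuri et al. [4] extend this to U-statistics. These methods act on single entities, and they resemble the last round of our construction. Brown, Hopkins and Smith [3] use a ladder of outlier thresholds to obtain stable weights and a low-sensitivity score, and we use such a ladder for every set of entities. Our way of weighting families of sets is the cost in Talagrand's definition of small families [23].

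Ghazi et al. [12] release synthetic data for joins under tuple-level DP using residual sensitivity. Our hardness proof adapts the analysis of randomized graph products by Manurangsi, Rubinstein and Schramm [18].

## 3 PRELIMINARIES

### 3.1 Join Workloads

Fix a public finite-dimensional normed space $V$. An *instance* $\mathbf I$ consists of a finite set of entities and a weight $w_X\in V$ for each set $X$ of between 1 and $n$ entities. The weights are unrestricted. The answer is

$$f(\mathbf I)=\sum_Xw_X.$$

The instance $\mathbf I-Z$ is obtained by deleting the entities in $Z$ and the weights of all sets that meet $Z$. Two instances are *neighbors* if one is obtained from the other by deleting one entity.

For a workload of $d$ join-aggregate queries, or a group-by with $d$ public groups, take $V=\mathbb R^d$. Let $w_X$ be the total contribution of the join results that reference exactly the entities in $X$. This is the foreign-key policy of [5], and the opening query has $n=3$. Treating each private tuple as an entity gives tuple-level DP, with a substitution counted as two steps.

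### 3.2 Residuals

Unless stated otherwise, $S,T,X$ denote sets of at most $n$ entities. For $S\ne\emptyset$, define

$$r_S=\sum_{X\supseteq S}w_X,\qquad T_j(\mathbf I)=\max_{|S|=j}\|r_S\|,$$

where an empty maximum is 0. We call $r_S$ the *residual* of $S$. The *down sensitivity at distance $k$* is

$$D_k(\mathbf I)=\max_{|Z|\le k}\|f(\mathbf I)-f(\mathbf I-Z)\|.$$

Inclusion–exclusion gives $r_S=\sum_{Z\subseteq S}(-1)^{|Z|}f(\mathbf I-Z)$. Hence

$$T_1=D_1,\qquad T_j\le2^jD_j. \tag{1}$$

### 3.3 Differential Privacy

Random variables $A,B$ are *$(\varepsilon,\delta)$-close* if $\Pr[A\in E]\le e^\varepsilon\Pr[B\in E]+\delta$ for all events $E$, and likewise with $A$ and $B$ exchanged. A mechanism is $(\varepsilon,\delta)$-DP if its outputs on neighbors are $(\varepsilon,\delta)$-close. Its outputs on instances $k$ steps apart are then $(k\varepsilon,ke^{k\varepsilon}\delta)$-close, a property known as group privacy.

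**Definition 3.1 (Base mechanism).** An *$(\varepsilon',\delta')$ base mechanism* is a family of randomized maps $\mathcal A_\Delta$ on $V$, indexed by $\Delta>0$, such that $\mathcal A_\Delta(y)$ and $\mathcal A_\Delta(y')$ are $(\varepsilon',\delta')$-close whenever $\|y-y'\|\le\Delta$.

We use the sparse vector technique in the following form [10, Theorem 3.23]. Take a list of functions of sensitivity 1. Add $\mathrm{Lap}(2/\varepsilon)$ to a threshold, and add independent $\mathrm{Lap}(4/\varepsilon)$ noise to each function value. Report the first index whose noisy value is at most the noisy threshold, or $\bot$ if there is none. This procedure is $(\varepsilon,0)$-DP.

## 4 RESIDUAL CLIPPING

### 4.1 Levels and Corrections

Fix a scale $\tau>0$, a slack $\gamma\in(0,1]$ and an integer $K\ge1$. Set

$$C=(2n+10)(n+1)2^{n+1},\qquad L=\lceil2^{n+2}K/\gamma\rceil.$$

For $1\le j\le n$ we use the following parameters.

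| Notation | Role for a set of size $j$ |
|---|---|
| $\sigma_j=\gamma\tau/(CL)^j$ | spacing of its thresholds |
| $b_1=\tau$, and $b_j=L\sigma_j$ for $j\ge2$ | residual norm that is always tolerated |
| $c_j=(j+1)L$ | number of levels |
| $\theta_j=b_j+c_j\sigma_j$ | bound on its corrected residual |

Also let $c_0=K$ and $\theta_{n+1}=0$. Since $\theta_j=(j+2)L\sigma_j$ for $2\le j\le n$, we have

$$\theta_1=\tau+2\gamma\tau/C,\qquad \theta_{j+1}\le\sigma_j/2\quad(1\le j\le n). \tag{2}$$

The algorithm visits the sets $S$ in order of decreasing size $j$ and ends with $\emptyset$, for which $w_\emptyset=0$. It gives each set an integer *level* $\lambda_S$, and each nonempty set a corrected weight $\tilde w_S$. A set is *$t$-flagged* if its level is at least $t$.

**Step 1.** Compute the residual left by the corrections made so far:

$$a_S=w_S+\sum_{X\supsetneq S}\tilde w_X.$$

**Step 2.** For $t=1,\dots,c_j$, let $\mathcal M_t(S)$ be the family of inclusion-minimal sets among the $t$-flagged proper supersets of $S$. Compute

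$$\Phi_t(S)=\sum_{X\in\mathcal M_t(S)}t^{-|X\setminus S|}.$$

**Step 3.** Say that $S$ *fails at $t$* if $\Phi_t(S)>1$, or if $j\ge1$ and $\|a_S\|>b_j+t\sigma_j$. Let $\lambda_S$ be the largest $t\le c_j$ at which $S$ fails, or 0 if there is none.

**Step 4.** If $j\ge1$, set

$$p_S=\frac{\max\{0,\lambda_S-jL\}}L\in[0,1],\qquad \tilde w_S=w_S-p_Sa_S.$$

The outputs are the *clipped answer* $F_\tau(\mathbf I)=a_\emptyset$ and the *score* $\lambda_\tau(\mathbf I)=\lambda_\emptyset$.

We will often use that $S$ does not fail at $t$ when $\lambda_S<t\le c_j$. For nonempty $S$, the corrected residual is

$$g_S=\sum_{X\supseteq S}\tilde w_X=(1-p_S)a_S.$$

Either $p_S=1$, or $S$ does not fail at $c_j$. In both cases

$$\|g_S\|\le\theta_j. \tag{3}$$

We set $g_S=0$ when $|S|=n+1$.

*Example 4.1.* Let $n=2$, and start with an instance satisfying $T_1\le b_1$ and $T_2\le b_2$. Insert an entity $v$ that shares an enormous weight with each of more than $2L$ others. Each such pair reaches its top level and is zeroed. The set $\{v\}$ lies below many flagged pairs, so it is zeroed too. Every other entity lies below at most one flagged pair and keeps level 0. Finally $\mathcal M_t(\emptyset)=\{\{v\}\}$, so the score is 0 and the clipped answer is the original answer.

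### 4.2 The Structure of Flagged Sets

There may be very many flagged sets. The next two lemmas show that above an unflagged set they have a short description. Both concern a single instance.

**Lemma 4.2.** *Let $1\le t\le c_{|S|}$. Let $\mathcal G$ be a finite family of proper supersets of $S$ such that every $t$-flagged proper superset of $S$ contains a member of $\mathcal G$. Then*

$$\Phi_t(S)\le\sum_{G\in\mathcal G}t^{-|G\setminus S|}.$$

*Proof.* Assign each $X\in\mathcal M_t(S)$ to some $G\in\mathcal G$ with $G\subseteq X$. Consider a set $G$ to which something is assigned.

If $G$ is $t$-flagged, minimality implies that only $G$ itself is assigned to it. Otherwise $\Phi_t(G)\le1$. Each $X$ assigned to $G$ then belongs to $\mathcal M_t(G)$, since a flagged set strictly between $G$ and $X$ would lie strictly between $S$ and $X$. In either case the sets assigned to $G$ contribute at most $t^{-|G\setminus S|}$ to $\Phi_t(S)$. □

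**Lemma 4.3.** *Suppose $\lambda_S<t\le c_{|S|}$. Let $(z_X)_{X\supsetneq S}$ be vectors that vanish unless $X$ is $t$-flagged. Then*

$$\Big\|\sum_Xz_X\Big\|\le\sum_{m=1}^{n-|S|}(2^{n+1}t)^m\max_{T\supseteq S,\ |T\setminus S|=m}\Big\|\sum_{X\supseteq T}z_X\Big\|.$$

*Proof.* Write $\mathcal M=\mathcal M_t(S)$. Let $\chi(X)$ be 1 if $X$ contains a member of $\mathcal M$, and 0 otherwise. Define

$$\mu(T)=\sum_{S\subseteq R\subseteq T}(-1)^{|T\setminus R|}\chi(R).$$

Möbius inversion gives $\chi(X)=\sum_{S\subseteq T\subseteq X}\mu(T)$, and $\mu(S)=0$. Since $\chi(X)=1$ whenever $z_X\ne0$,

$$\sum_Xz_X=\sum_{T\supsetneq S}\mu(T)\sum_{X\supseteq T}z_X.$$

It remains to show that $\sum_{|T\setminus S|=m}|\mu(T)|\le(2^{n+1}t)^m$.

Half of the $2^m$ signs in the definition of $\mu(T)$ are positive, so $|\mu(T)|\le2^{m-1}$. Suppose some $v\in T\setminus S$ lies in no member of $\mathcal M$ that is contained in $T$. Then the terms for $R$ and $R\cup\{v\}$ cancel. Hence $\mu(T)\ne0$ only if $T$ is a union of members of $\mathcal M$.

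To count such unions, we first show that every $Y\supseteq S$ with $|Y|\le n$ satisfies

$$\sum_{X\in\mathcal M,\ X\not\subseteq Y}t^{-|X\setminus Y|}\le2^n. \tag{4}$$

Group the terms by $R=X\cap Y$, which gives at most $2^n$ groups. Since $S\subseteq R\subsetneq X$, the set $R$ is not $t$-flagged and $X\in\mathcal M_t(R)$. Also $X\setminus Y=X\setminus R$. So each group contributes at most $\Phi_t(R)\le1$.

A union $T$ with $|T\setminus S|=m$ can be built from $S$ in $i\le m$ steps, each adding a member $X\in\mathcal M$ that is not contained in the current union $Y$. Give such a step the weight $t^{-|X\setminus Y|}$. The weights along the construction multiply to $t^{-m}$. By (4), all constructions with $i$ steps have total weight at most $2^{ni}$.

The number of unions is therefore at most $t^m\sum_{i=1}^m2^{ni}\le2^{nm+1}t^m$. Multiplying by $2^{m-1}$ finishes the proof. □

The lemma takes norms only of entire residual sums. This is why cancellation survives, and why the choice of norm plays no role.

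### 4.3 Sensitivity of the Clipped Residuals

**Lemma 4.4.** *Let $\mathbf I,\mathbf J$ be neighbors, in either order, that differ in the entity $u$. Let $S$ be a set of size $j$ with $u\notin S$.*

*(a) If $\lambda_S(\mathbf I)<c_j$, then $\|a_S(\mathbf I)-a_S(\mathbf J)\|$ is at most $\sigma_j$ for $j\ge1$, and at most $(1+\gamma)\tau$ for $j=0$.*

*(b) $|\lambda_S(\mathbf I)-\lambda_S(\mathbf J)|\le1$.*

*(c) If $j\ge1$, then $\|g_S(\mathbf I)-g_S(\mathbf J)\|\le\sigma_j+\theta_j/L$.*

*Proof.* We use downward induction on $j$, assuming all three statements for larger sets. The assumption is vacuous for $j=n$.

*Part (a).* Use the superscript $+$ for the instance containing $u$ and $-$ for the other. For $X\supsetneq S$, put $z_X=\tilde w_X^+-\tilde w_X^-$ if $u\notin X$, and $z_X=0$ otherwise. Separating the sets that contain $u$ gives

$$a_S^+-a_S^-=g^+_{S\cup\{u\}}+\sum_Xz_X. \tag{5}$$

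In the same way, for $T\supsetneq S$ with $u\notin T$,

$$\sum_{X\supseteq T}z_X=g_T^+-g_T^--g^+_{T\cup\{u\}}.$$

If $u\in T$, the left side is zero. By (3) and the induction hypothesis (c), this sum has norm at most

$$e_i:=\sigma_i+\theta_i/L+\theta_{i+1},\qquad i=|T|.$$

By (2), $e_i\le(n+4)\sigma_i$ for $i\ge2$, and $e_1\le\tau/L+(n+4)\sigma_1$.

If $z_X\ne0$, then $p_X>0$ in at least one of the instances, because the original weights agree. In that instance $\lambda_X\ge|X|L+1\ge c_j+1$. By the induction hypothesis (b), $X$ is $c_j$-flagged in both instances. We may therefore apply Lemma 4.3 in $\mathbf I$ with $t=c_j$. Together with (3) and (5), it yields

$$\|a_S^+-a_S^-\|\le\theta_{j+1}+\sum_{m=1}^{n-j}(2^{n+1}c_j)^me_{j+m}. \tag{6}$$

For $j\ge1$ we have $2^{n+1}c_j\le CL/(2n+10)$. So (6) is at most

$$\frac{\sigma_j}2+(n+4)\sigma_j\sum_{m\ge1}(2n+10)^{-m}=\Big(\frac12+\frac{n+4}{2n+9}\Big)\sigma_j\le\sigma_j.$$

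For $j=0$ we have $2^{n+1}c_0\le\gamma L/2$. So (6) is at most

$$\tau+\frac{2\gamma\tau}C+\frac{\gamma\tau}2+(n+4)\gamma\tau\sum_{m\ge1}(2C)^{-m}\le\tau+\frac{\gamma\tau}2+\frac{(n+6)\gamma\tau}C\le(1+\gamma)\tau.$$

*Part (b).* Take any $t$ with $\lambda_S(\mathbf I)<t<c_j$. We show that $S$ does not fail at $t+1$ in $\mathbf J$.

If $j\ge1$, part (a) gives

$$\|a_S(\mathbf J)\|\le\|a_S(\mathbf I)\|+\sigma_j\le b_j+(t+1)\sigma_j.$$

Now let $X\supsetneq S$ be $(t+1)$-flagged in $\mathbf J$. Either $X$ contains $S\cup\{u\}$, or $u\notin X$ and $X$ is $t$-flagged in $\mathbf I$ by induction. In the second case $X$ contains a member of $\mathcal M_t(S;\mathbf I)$. Apply Lemma 4.2 in $\mathbf J$ with $\mathcal G=\{S\cup\{u\}\}\cup\mathcal M_t(S;\mathbf I)$:

$$\Phi_{t+1}(S;\mathbf J)\le\frac1{t+1}+\frac t{t+1}\,\Phi_t(S;\mathbf I)\le1.$$

Thus $\lambda_S(\mathbf J)\le\lambda_S(\mathbf I)+1$. Exchanging the instances proves (b).

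*Part (c).* If $p_S=1$ in both instances, both residuals vanish. Otherwise we may assume $\lambda_S(\mathbf I)<c_j$, so that $\|a_S(\mathbf I)\|\le\theta_j$. Write

$$g_S(\mathbf J)-g_S(\mathbf I)=(1-p_S(\mathbf J))\big(a_S(\mathbf J)-a_S(\mathbf I)\big)+\big(p_S(\mathbf I)-p_S(\mathbf J)\big)a_S(\mathbf I).$$

The first term has norm at most $\sigma_j$ by (a). The second has norm at most $\theta_j/L$ by (b). □

### 4.4 The Clipped Answer

Define

$$\Lambda(\mathbf I)=\max\Big\{T_1(\mathbf I),\ \max_{2\le j\le n}\frac{C^jL^{j-1}}\gamma\,T_j(\mathbf I)\Big\}.$$

This does not depend on $\tau$. We have $\tau\ge\Lambda(\mathbf I)$ exactly when $T_j(\mathbf I)\le b_j$ for all $j$.

**Theorem 4.5.** *For every normed space $V$, every instance $\mathbf I$ and every neighbor $\mathbf J$:*

1. *$|\lambda_\tau(\mathbf I)-\lambda_\tau(\mathbf J)|\le1$.*
2. *If $\lambda_\tau(\mathbf I)<K$, then $\|F_\tau(\mathbf I)-F_\tau(\mathbf J)\|\le(1+\gamma)\tau$.*
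3. *If $\tau\ge\Lambda(\mathbf I)$, then $\lambda_\tau(\mathbf I)=0$ and $F_\tau(\mathbf I)=f(\mathbf I)$.*
4. *If $\lambda_\tau(\mathbf I)<K$, then $\|F_\tau(\mathbf I)-f(\mathbf I)\|\le2^{n+1}K\,(3\tau+2\Lambda(\mathbf I))$.*

*Proof.* Statements 1 and 2 are Lemma 4.4 for $S=\emptyset$.

For statement 3, use downward induction. If all proper supersets of $S$ have level 0, their weights are unchanged and every $\Phi_t(S)$ is 0. For nonempty $S$ we also have $\|a_S\|=\|r_S\|\le b_{|S|}$. So $S$ has level 0.

For statement 4, put $z_X=\tilde w_X-w_X$. This vanishes unless $X$ is $K$-flagged, and $\sum_{X\supseteq T}z_X=g_T-r_T$. Lemma 4.3 with $S=\emptyset$ and $t=K$ gives

$$\|F_\tau-f\|\le\sum_{m=1}^n(2^{n+1}K)^m(\theta_m+T_m)\le2^{n+1}K\sum_{m=1}^n(L/2)^{m-1}(\theta_m+T_m).$$

Now use $\theta_1\le2\tau$, $\theta_m\le\tau/L^{m-1}$ for $m\ge2$, and $T_m\le\Lambda/L^{m-1}$. □

### 4.5 The Reduction

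Fix $\varepsilon,\delta\in(0,1)$, a base mechanism $\mathcal A$, and public numbers $0<\tau_{\min}\le\tau_{\max}$. Let $\tau_i=(1+\gamma)^{i-1}\tau_{\min}$, and let $h$ be the first index with $\tau_h\ge\tau_{\max}$. Set

$$K=\Big\lceil\frac{32}\varepsilon\ln\frac{h+1}\delta\Big\rceil.$$

The mechanism has two steps.

1. Run the sparse vector technique on $\lambda_{\tau_1}(\mathbf I),\dots,\lambda_{\tau_h}(\mathbf I)$ with threshold $K/2$. If it returns $\bot$, output $\bot$.
2. If it returns $i$, set $\Delta=(1+\gamma)\tau_i$ and $y=F_{\tau_i}(\mathbf I)$. Output $i$ and $\mathcal A_\Delta(y)$.

**Theorem 4.6.** *For any norm and any $(\varepsilon',\delta')$ base mechanism, this mechanism is $(\varepsilon+\varepsilon',\delta+\delta')$-DP. Suppose $\Lambda(\mathbf I)\le\tau_{\max}$, and let $\bar\Lambda=\max\{\Lambda(\mathbf I),\tau_{\min}\}$. With probability at least $1-\delta$, step 2 is executed with*

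$$\Delta\le(1+\gamma)^2\bar\Lambda\qquad\text{and}\qquad\|y-f(\mathbf I)\|\le2^{n+4}K\bar\Lambda.$$

*If $\tau_{\min}\ge\Lambda(\mathbf I)$, then $y=f(\mathbf I)$ on the same event.*

*Proof.* Each of the $h+1$ Laplace variables has magnitude at least $K/8$ with probability at most $e^{-\varepsilon K/32}$. So with probability at least $1-\delta$, all have magnitude below $K/8$. On this event a selected index has score below $3K/4$, and the search never passes an index of score 0.

*Privacy.* Let $\mathbf I,\mathbf J$ be neighbors. Let $P_{\mathbf I}(i)$ be the probability that step 1 returns $i$, where $i=\bot$ is allowed. By Theorem 4.5(1), $P_{\mathbf I}(i)\le e^\varepsilon P_{\mathbf J}(i)$.

Fix an output event, and let $Q_{\mathbf I}(i)$ be its conditional probability given $i$. Call an index $i$ bad if $\lambda_{\tau_i}(\mathbf I)=K$. Bad indices have total probability at most $\delta$ under $P_{\mathbf I}$. For every other index, Theorem 4.5(2) gives $Q_{\mathbf I}(i)\le e^{\varepsilon'}Q_{\mathbf J}(i)+\delta'$, and this also holds for $\bot$. Therefore

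$$\sum_iP_{\mathbf I}(i)Q_{\mathbf I}(i)\le\delta+\delta'+e^{\varepsilon+\varepsilon'}\sum_iP_{\mathbf J}(i)Q_{\mathbf J}(i).$$

*Accuracy.* The first scale that is at least $\Lambda(\mathbf I)$ has score 0, and it is at most $(1+\gamma)\bar\Lambda$. On the event above, the search stops no later than this scale. This bounds $\Delta$, and Theorem 4.5(4) with $\tau_i\le2\bar\Lambda$ bounds the bias. If $\tau_{\min}\ge\Lambda(\mathbf I)$, Theorem 4.5(3) gives $y=f(\mathbf I)$. □

### 4.6 Applications

*Many queries.* Take the $\ell_2$ norm on $\mathbb R^d$ and $\gamma=1$. Let the base mechanism add Gaussian noise of standard deviation $s=\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$ to each coordinate [10]. This noise has norm at most $s(\sqrt d+\sqrt{2\ln(1/\delta)})$ with probability $1-\delta$, which gives the following.

**Corollary 4.7.** *Let $\delta<1/2$. There is a $(2\varepsilon,2\delta)$-DP mechanism that, whenever $\tau_{\min}\le\Lambda(\mathbf I)\le\tau_{\max}$, has with probability at least $1-2\delta$ an $\ell_2$ error of*

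$$O\Big(\Big(\frac{\sqrt{d\ln(1/\delta)}}\varepsilon+K\Big)\max_{1\le j\le n}K^{j-1}T_j(\mathbf I)\Big).$$

*Group-by.* Take the $\ell_1$ norm and Laplace noise. Each group receives noise of scale at most $(1+\gamma)^2\bar\Lambda/\varepsilon'$. The absolute biases of all groups sum to $O(K\bar\Lambda)$. For counts, $T_1$ is the maximum degree of the hypergraph of join results, and the other $T_j$ are its maximum codegrees.

*Structured workloads.* Suppose a workload over the histogram of join results factors as $W=RA$, as in the matrix mechanism [16]. Apply the reduction to the strategy answers given by $A$, and multiply the output by $R$. The noise has the same shape as for a single table, and its scale is set by the residuals of the strategy answers.

## 5 ANALYTICAL COMPARISONS

### 5.1 Compare with Arbitrary Mechanisms

One family of instances explains every term of $\Lambda$. Fix $j\le n$, an integer $k\ge j$ and a vector $v$. A *$(k,j,v)$-block* $\mathbf B$ has $k$ entities and weights chosen so that

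$$f(\mathbf B-Z)=\left(\binom kj-\binom{|Z|}j\right)v.$$

The right side is a multilinear polynomial of degree $j$ in the indicators of the remaining entities, and it vanishes when none remain. Its coefficients are the required weights.

The identity $\sum_z(-1)^z\binom iz\binom zj=(-1)^j\mathbf 1[i=j]$ shows that $T_j(\mathbf B)=\|v\|$ and $T_i(\mathbf B)=0$ for $i\ne j$. In particular, for $j\ge2$, no single deletion changes the answer.

**Proposition 5.1.** *Let $K\ge j$, and let $\mathbf B$ be a $(K,j,v)$-block. Suppose functions $\lambda$ and $F$ satisfy statements 1 and 2 of Theorem 4.5. Suppose also that $\lambda=0$ and $F=f$ on both $\mathbf B$ and the empty instance. Then*

$$(1+\gamma)\tau\ge\frac1K\binom Kj\,T_j(\mathbf B).$$

*Proof.* Insert the entities of $\mathbf B$ one at a time. Before each insertion the score is below $K$, so $F$ moves by at most $(1+\gamma)\tau$. In total it moves by $\binom Kj\|v\|$. □

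Thus the coefficient 1 on $T_1$ and the powers $K^{j-1}$ are optimal for reductions of this form.

For arbitrary mechanisms we use the following consequence of the fingerprinting bound [22, Theorem 1.1]. There is a constant $c\in(0,1]$ such that, for large $d$ and $m=\lfloor c\sqrt d\rfloor$, no algorithm that is $(1,m^{-2})$-DP under row substitution estimates the mean of every $m$ rows in $\{\pm1\}^d$ with expected $\ell_1$ error at most $d/10$.

**Theorem 5.2.** *Let $j\le n$, $\varepsilon\le1/(2j)$ and $\delta\le\varepsilon/(3d)$, with $d$ sufficiently large. For every $(\varepsilon,\delta)$-DP mechanism there is an instance with $T_j>0$ and $T_i=0$ for all $i\ne j$ on which the $\ell_2$ error is $\Omega(\sqrt d\,T_j/\varepsilon^j)$ with probability at least $1/40$.*

*Proof.* Let $k=\lfloor1/(2\varepsilon)\rfloor\ge j$. Replace each row $v\in\{\pm1\}^d$ by its own $(k,j,v)$-block. The resulting instance has $T_j=\sqrt d$, and its other residuals vanish.

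Substituting a row takes $2k$ steps. By group privacy the mechanism is $(1,e\delta/\varepsilon)$-DP with respect to rows, and $e\delta/\varepsilon\le m^{-2}$.

Suppose its error is at most $m\binom kj\sqrt d/20$ with probability at least $39/40$ on all these instances. Divide its output by $m\binom kj$ and clamp it to $[-1,1]^d$. This estimates the mean with expected $\ell_1$ error at most $d/20+2d/40=d/10$, a contradiction. Finally, $m\binom kj=\Omega(\sqrt d/\varepsilon^j)$. □

Corollary 4.7 matches this bound for every $j$, up to powers of $\ln((h+1)/\delta)$.

### 5.2 Compare with Quasi-Polynomial Mechanisms

For a scalar query, fix $\varepsilon$ and let $N$ be a public bound on the number of tuples. Call a mechanism *$(\rho,r)$-accurate* if, on every instance of size at most $N$, its error is at most $\rho\max\{1,D_r(\mathbf I)\}$ with probability at least $1-1/N$. The numbers $\rho$ and $r$ are its optimality ratio and radius.

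Suppose all answers have magnitude $N^{O(1)}$. Apply Theorem 4.6 with Laplace noise, $\gamma=\tau_{\min}=1$, $\tau_{\max}=N^{O(1)}$ and $\delta=1/(2N)$. Then $K=O(\ln N)$, and by (1) the mechanism is $(O(\ln^nN),\,n)$-accurate.

For integer answers, the quasi-polynomial mechanisms of [11, 17] are $(1,O(\ln N))$-accurate. We show that this improvement in $\rho r$ is unavailable in polynomial time, under the following assumption.

**Strongish Planted Clique Hypothesis [18].** For some $\alpha\in(0,1/2)$, no $m^{o(\log m)}$-time algorithm accepts $G(m,1/2)$ with probability at most $1/3$ while accepting with probability at least $2/3$ when a random clique of size $\lceil m^\alpha\rceil$ is planted.

The hard query counts the distinct items held by a set of entities, where each item has at most $n$ holders. An item with holder set $H$ contributes $1-\prod_{u\in H}(1-x_u)$, where $x_u$ indicates that $u$ is present. Expanding the product puts the query in the form of Section 3.1.

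**Theorem 5.3.** *Assume the Strongish Planted Clique Hypothesis. Fix $n\ge2$, $\varepsilon>0$ and $\xi>0$, and let $\rho(N),r(N)\ge1$ satisfy $\rho r\le(\ln N)^{n-\xi}$. Then no $(\varepsilon,1/N)$-DP mechanism for this query is $(\rho,r)$-accurate and runs in time $N^{O(1)}$.*

The proof is in Appendix A.

### 5.3 Compare with Contribution Bounding

Take $p$ entities and $n=3$. Give each triple an independent uniform weight in $\{\pm1\}^d$, where $d\le p$, and use the $\ell_2$ norm. Hoeffding's inequality and a union bound show that, with probability $1-O(1/p)$,

$$T_1=O(p\sqrt{d\ln p}),\qquad T_2=O(\sqrt{pd\ln p}),\qquad T_3=\sqrt d.$$

For a fixed $u$, $\|r_{\{u\}}\|^2$ has mean $d\binom{p-1}2$ and variance at most $2d\binom{p-1}2^2$. By Chebyshev's inequality, $T_1=\Omega(p\sqrt d)$ with probability $1-O(1/d)$. If $K/\gamma$ is polylogarithmic in $p$, it follows that $\Lambda=T_1$ for large $p$.

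*The gap.* The absolute contribution $\sum_{X\ni u}\|w_X\|$ of every entity is $\Theta(p^2\sqrt d)$. The down sensitivity of the positive part of the query has the same order. Calibrating to either quantity multiplies the noise by $\Omega(p/\sqrt{\ln p})$. The noise then exceeds the typical size $\Theta(p^{3/2})$ of each answer.

## 6 IMPLEMENTATION

Let $M$ be the number of sets with nonzero weight, which is at most the number of join results. Call a set *active* if it is contained in one of them. By downward induction, an inactive set has $a_S=0$ and level 0, so it can be ignored.

There are $O(M)$ active sets and $O(M)$ chains $S\subseteq Y\subseteq X$ of active sets. With the sets indexed by hashing, one scale costs $O(LM)$ scalar operations and $O(M)$ vector operations, counting norm evaluations. We assume exact real arithmetic.

In SQL, each set size is one round. Step 1 is a group-by, as is the evaluation of an $\ell_p$ norm. For Step 2, build a table `Sub` with a row for each active pair $S\subsetneq X$. The row stores `gap` $=|X\setminus S|$ and `hi` $=\lambda_X$. It also stores `lo`, the largest level of a set strictly between $S$ and $X$, or 0 if there is none. Then $X\in\mathcal M_t(S)$ exactly when `lo` $<t\le$ `hi`. With a table of level numbers, Step 2 becomes:

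```sql
SELECT Sub.S, Levels.t, SUM(POWER(1.0 * Levels.t, -Sub.gap)) AS Phi
FROM Sub, Levels
WHERE Sub.lo < Levels.t AND Levels.t <= Sub.hi
GROUP BY Sub.S, Levels.t
```

Step 3 is a grouped maximum, and Step 4 is arithmetic on each row. An extra column handles all $h$ scales together, so the number of queries depends only on $n$.

We have not run experiments. The constants in the higher-order terms are $2^{O(n^2)}$ and have not been optimized.

## 7 FUTURE WORK

Three questions remain. First, residual clipping materializes the join, and we do not know for which acyclic queries this can be avoided while keeping cancellation. Second, the constants in the higher-order terms must be reduced before the method can be competitive on small databases. Third, our lower bounds use weights of both signs. For nonnegative weights, the best dependence on $K$ for a reduction of this kind is not determined by our results.

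## A PROOF OF THEOREM 5.3

Suppose such a mechanism exists. We use it to detect a planted clique in a graph $G$ on $m$ vertices. The construction is the randomized graph product used in [18]. We need one property beyond those shown there: the product becomes sparse again once the planted entities are deleted.

*The reduction.* Set

$$\kappa=\lceil m^\alpha\rceil,\quad \ell=\Big\lceil\frac{\ln m}{\ln\ln m}\Big\rceil,\quad N=m^{(n+1)\ell},\quad k=\frac{\ln N}{8\varepsilon},\quad P=\lceil k(m/\kappa)^\ell\rceil.$$

Then $k$ and $r$ are polylogarithmic in $m$. Throughout, $m$ is sufficiently large.

Create $P$ entities. Entity $i$ receives the set $B_i$ formed by $\ell$ independent uniform draws from the vertices of $G$. Distinct entities $i,i'$ are *compatible* if $B_i\cup B_{i'}$ is a clique. For every $n$ pairwise compatible entities, create one item held by exactly these entities. The resulting instance $\mathbf I$ has at most $P+nP^n\le N$ tuples.

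Let $\Gamma=\frac12\binom{\lfloor k/2\rfloor}n$. Run the mechanism $\lceil\sqrt N\rceil$ times on $\mathbf I$, and accept if some output is at most $f(\mathbf I)-\Gamma$. This takes time $N^{O(1)}=m^{o(\log m)}$.

For the analysis, let $Q$ be the planted clique, with $Q=\emptyset$ if there is none. Let $Z=\{i:B_i\subseteq Q\}$. In the planted case $|Z|$ is binomial with mean in $[k,k+1]$, so $k/2\le|Z|\le2k$ with probability $1-o(1)$. Put $s=\lceil(8/\alpha)\ln\ln m\rceil$.

**Lemma A.1.** *In both cases, with probability $1-o(1)$, every nonempty set $Y$ of at most $r$ entities outside $Z$ has a member that is compatible with fewer than $s$ entities of $Y\cup Z$.*

*Proof.* We first establish two properties of the sets $B_i$. Each holds with probability $1-o(1)$.

*(i) The sets of any $s$ entities cover at least $\alpha s\ell/2$ vertices.* Otherwise at least $(1-\alpha/2)s\ell$ of their $s\ell$ draws repeat an earlier draw. For fixed entities, this has probability at most $2^{s\ell}(s\ell/m)^{(1-\alpha/2)s\ell}$. There are at most $P^s\le(2k)^sm^{(1-\alpha)s\ell}$ choices of entities. The total failure probability is at most

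$$(4ks\ell\,m^{-\alpha/2})^{s\ell}=o(1).$$

*(ii) For every set $W$ of $w$ vertices outside $Q$, with $1\le w\le r\ell$, the set $Y_W=\{i\notin Z:B_i\subseteq Q\cup W\}$ has size at most $3w\log_2m$.* The expected size of $Y_W$ is at most $2k((1+w/\kappa)^\ell-1)$ in the planted case, and at most $2k(w/\kappa)^\ell$ otherwise. Both bounds are at most 1. Since $|Y_W|$ is binomial, $\Pr[|Y_W|\ge x]\le1/x!\le2^{1-x}$ for integers $x\ge1$. The total failure probability is at most $\sum_{w\ge1}m^w\cdot2m^{-3w}=o(1)$.

Now fix $Q$ and sets $B_i$ satisfying (i), (ii) and $|Z|\le2k$. The edges with an endpoint outside $Q$ are still independent fair coins.

Suppose $Y$ violates the lemma. Let $W=\big(\bigcup_{i\in Y}B_i\big)\setminus Q$ and $w=|W|$. Then $1\le w\le r\ell$ and $Y\subseteq Y_W$. For each vertex $x\in W$, there are $s$ entities in $Y_W\cup Z$ such that $x$ is adjacent to every other vertex of their sets.

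Given $W$, the number of ways to choose these entities for all $x\in W$ is at most

$$(|Y_W|+|Z|)^{sw}=e^{O(ws\ln\ln m)}.$$

By (i), each choice requires at least $w(\alpha s\ell/2-1)/2$ distinct edges with an endpoint outside $Q$. Since $\alpha s\ell/4\ge2\ln m$, the probability that a violating set exists is at most

$$\sum_{w\ge1}\Big(m\cdot e^{O((\ln\ln m)^2)}\cdot2^{1/2-2\ln m}\Big)^w=o(1).\qquad\square$$

*The down sensitivity of $\mathbf I-Z$.* Assume the conclusion of Lemma A.1. Deleting a set $Y$ of at most $r$ entities from $\mathbf I-Z$ removes exactly the items whose original holders lie in $Y\cup Z$ and meet $Y$.

To count these items, repeatedly remove from $Y$ the member supplied by the lemma. Each removed entity holds at most $s^{n-1}$ of the items not yet counted. Thus $D_r(\mathbf I-Z)\le rs^{n-1}$. Since $s=O(\ln\ln N)$,

$$\rho\max\{1,D_r(\mathbf I-Z)\}\le(\ln N)^{n-\xi}s^{n-1}<\Gamma. \tag{7}$$

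*No planted clique.* Here $Z=\emptyset$. By (7), each run causes acceptance with probability at most $1/N$. The test therefore accepts with probability $o(1)$.

*Planted clique.* The entities of $Z$ are pairwise compatible, so

$$f(\mathbf I-Z)=f(\mathbf I)-\binom{|Z|}n\le f(\mathbf I)-2\Gamma.$$

By (7), on input $\mathbf I-Z$ the mechanism outputs at most $f(\mathbf I)-\Gamma$ with probability at least $1-1/N$. Let $\pi$ be the probability of the same event on input $\mathbf I$. Group privacy over $|Z|\le2k$ steps gives

$$1-1/N\le e^{2k\varepsilon}(\pi+2k/N)=N^{1/4}(\pi+2k/N).$$

Hence $\pi\ge N^{-1/4}/2$, and one of the $\lceil\sqrt N\rceil$ runs causes acceptance with probability $1-o(1)$. This contradicts the hypothesis. □
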